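# NAMSG: A SHORT PROOF OF THE REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the data-dependent regret bound of NAMSG, an adaptive momentum method for training neural networks. The proof writes each update as a convex combination of a gradient step from a rescaled point and a pure momentum step. Convexity of the squared norm then yields an inequality that can be summed directly, and a second use of convexity controls the momentum. We recover the original theorem with its exact constants, as a consequence of a sharper bound under fewer assumptions. The argument also proves the logarithmic bound for strongly convex functions, and the bound for AMSGRAD with the constants first claimed for it.

## 1 INTRODUCTION AND RELATED WORK

Adaptive gradient methods are standard tools for training neural networks, and their guarantees on convex problems are commonly stated as regret bounds. Without momentum, such bounds follow from expanding a square and telescoping (Zinkevich, 2003; McMahan & Streeter, 2010; Duchi et al., 2011). With momentum, the proofs are considerably longer.

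Reddi et al. (2018) adapt the analysis of ADAM (Kingma & Ba, 2015) to AMSGRAD. They isolate the current gradient by dividing by its weight in the update, and bound the momentum by unrolling both moving averages. However, Phuong & Phong (2019) show that the telescoping is incorrect when this weight varies in time. A revised proof (Reddi et al., 2019) repairs the step at the cost of a larger constant.

NAMSG (Anonymous, n.d.), which also appears as ARSG (Chen et al., 2019), mixes the current gradient into the AMSGRAD direction, as in quasi-hyperbolic momentum (Ma & Yarats, 2018). The main theorem of the NAMSG paper is proved by the same route. It assumes a nonincreasing momentum schedule, which justifies the telescoping, and it imports the momentum lemma of Reddi et al. (2018), which requires $\beta_1<\sqrt{\beta_2}$.

Two other analyses of AMSGRAD are closely related. Alacaoglu et al. (2020) obtain sublinear regret with constant momentum. They split the regret into three sums, and bound the momentum by a generalized Hölder inequality, again for $\beta_1<\sqrt{\beta_2}$. Xu et al. (2020) remove that condition in stochastic optimization with constant momentum, by using the monotone preconditioner to compare the momentum with past gradients. Our momentum estimate is a recursive form of their idea. Neither analysis treats the NAMSG update.

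In this paper, we prove the NAMSG theorem without isolating the gradient by division and without unrolling either moving average. The new ingredient is a rescaled convex combination, explained in Section 3. The projection inequality, the telescoping, and the final estimate of the gradients are standard, and we include their proofs. Appendix A.1 contains the entire proof of the main theorem.

## 2 THE NAMSG SCHEME

We first fix the notation. Squares, roots, quotients, and maxima of vectors act elementwise, and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. Unless indicated otherwise, sums run over $1\le t\le T$ and $1\le i\le d$. The feasible set $\mathcal F\subset\mathbb R^d$ is closed and convex, with $\|x-y\|_\infty\le D_\infty$ for all $x,y\in\mathcal F$. This holds in particular if its Euclidean diameter is at most $D_\infty$. The losses $f_t$ are convex and differentiable. For a positive definite matrix $A$, the point $\Pi_{\mathcal F,A}(y)$ minimizes $\|A^{1/2}(x-y)\|_2$ over $x\in\mathcal F$.

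> **Algorithm 1** NAMSG with observation factor $\mu$
>
> Start from $x_1\in\mathcal F$, $m_0=v_0=0$, and $\hat v_0=(\epsilon,\dots,\epsilon)$ with $\epsilon>0$. For $t=1,\dots,T$:
>
> 1. $g_t=\nabla f_t(x_t)$.
> 2. $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$.
> 3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 4. $\hat v_t=\max(\hat v_{t-1},v_t)$ and $\hat V_t=\operatorname{diag}(\hat v_t)$.
> 5. $\hat m_t=(1-\mu)m_t+\mu g_t$.
> 6. $x_{t+1}=\Pi_{\mathcal F,\sqrt{\hat V_t}}\big(x_t-\alpha_t\hat m_t/\sqrt{\hat v_t}\big)$.

The original pseudocode prints $\operatorname{diag}(v_t)$ in line 4. We use $\operatorname{diag}(\hat v_t)$, as the original proof and Chen et al. (2019) do. We also run iteration $T$, so that $g_T$ and $\hat v_T$ are defined.

Throughout, the coefficients satisfy

$$\alpha_1\ge\dots\ge\alpha_T>0,\qquad 0\le\beta_{1t}\le\beta_1<1,\qquad 0\le\beta_2<1,\qquad 0\le\mu\le1. \tag{1}$$

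Put $b_t=(1-\mu)\beta_{1t}$ and $b=(1-\mu)\beta_1$. Lines 2 and 5 give

$$\hat m_t=(1-b_t)g_t+b_tm_{t-1},\qquad 0\le b_t\le b<1. \tag{2}$$

Put $h_t=\sqrt{\hat v_t}/\alpha_t$ for $t\ge1$, and $h_0=0$. Every coordinate of $h_t$ is nondecreasing in $t$. For $t\ge 1$, define the norms

$$\|z\|_t^2=\sum_i h_{t,i}z_i^2,\qquad \|z\|_{t*}^2=\sum_i z_i^2/h_{t,i}.$$

Scaling a norm does not change the projection, so $x_{t+1}$ is the point of $\mathcal F$ nearest to $x_t-\hat m_t/h_t$ in $\|\cdot\|_t$. Finally, fix any $x^*\in\mathcal F$ and write $e_t=x_t-x^*$.

## 3 AN ANALYSIS OF A SINGLE UPDATE

The quantity to be bounded is $\sum_t\langle g_t,e_t\rangle$. Expanding $\|e_t-\hat m_t/h_t\|_t^2$ produces $\langle g_t,e_t\rangle$ with a factor $1-b_t$, together with a cross term $\langle m_{t-1},e_t\rangle$. The original proof divides by that factor, and estimates the cross term and $\|\hat m_t\|_{t*}^2$ separately. The distances then carry the weights $h_t/(1-b_t)$, which need not increase with $t$. Handling these weights takes a long chain of estimates.

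We instead absorb the factor into $e_t$ before expanding. By (2),

$$e_t-\frac{\hat m_t}{h_t}=(1-b_t)\left(\frac{e_t}{1-b_t}-\frac{g_t}{h_t}\right)+b_t\left(-\frac{m_{t-1}}{h_t}\right). \tag{3}$$

Now apply convexity of $\|\cdot\|_t^2$ to the right side. The factors $1-b_t$ and $1/(1-b_t)$ cancel in front of $\langle g_t,e_t\rangle$, so no division is needed. The vectors $e_t$ and $m_{t-1}$ lie in different brackets, so their cross term never appears. The gradient and the momentum also lie in different brackets, so their norms come out separately. One inequality therefore replaces all three operations, and the sum telescopes with the monotone weights $h_t$.

## 4 CONVERGENCE ANALYSIS

In this section we bound the regret $R_T=\sum_t\big(f_t(x_t)-f_t(x^*)\big)$, first for convex and then for strongly convex losses.

**Theorem 1.** Run Algorithm 1 under (1) with $\alpha_t=\alpha/\sqrt t$, and let $\kappa=1+b/(1-\beta_1)$. Then

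$$R_T\le\frac{D_\infty^2\sqrt T}{2\alpha}\sum_i\hat v_{T,i}^{1/2}+\frac{D_\infty^2}{2}\sum_{t,i}\frac{b_t}{1-b_t}\frac{\hat v_{t,i}^{1/2}}{\alpha_t}+\frac\kappa2\,\frac{\alpha\sqrt{1+\log T}}{\sqrt{1-\beta_2}}\sum_i\|g_{1:T,i}\|_2. \tag{4}$$

In particular, if $\gamma=\beta_1/\sqrt{\beta_2}<1$ and $\mu\ge1-\beta_1$, then

$$\begin{aligned}R_T\le\frac1{1-\beta_1(1-\mu)}\Bigg(&\frac{D_\infty^2\sqrt T}{2\alpha}\sum_i\hat v_{T,i}^{1/2}+\frac{(1-\mu)D_\infty^2}{2}\sum_{t,i}\frac{\beta_{1t}\hat v_{t,i}^{1/2}}{\alpha_t}\\&+\left(\frac{3\beta_1^2}{2(1-\beta_1)(1-\gamma)}+\mu^2\right)\frac{\alpha\sqrt{1+\log T}}{\sqrt{1-\beta_2}}\sum_i\|g_{1:T,i}\|_2\Bigg).\end{aligned} \tag{5}$$

Inequality (5) is exactly the bound in Theorem 1 of the NAMSG paper, where $\beta_{1t}$ is also assumed to be nonincreasing.

The choice $\mu=0$ gives AMSGRAD, initialized with $\epsilon>0$. Each term of (4) is then at most its counterpart in the original Theorem 4 of Reddi et al. (2018). In particular, the coefficient $1/(2(1-\beta_1))$ first claimed for the middle term is valid for every schedule $0\le\beta_{1t}\le\beta_1$. The revised proof (Reddi et al., 2019) gives $1/(1-\beta_1)^2$.

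A nonincreasing schedule allows a further improvement, which is not needed for (5).

**Proposition 1.** If $\beta_{1t}$ is nonincreasing, then (4) holds with $\kappa$ replaced by $1$.

For example, at $\beta_1=\beta_2=0.999$ and $\mu=0.1$, the overall coefficient of the last term drops from about $3\times10^7$ in (5) to $1/2$. The next corollary follows from $\hat v_t\le\hat v_T$ and $\sum_t t^{-1/2}\le2\sqrt T$.

**Corollary 1.** For $\alpha_t=\alpha/\sqrt t$ and $\beta_{1t}=\beta_1/t$,

$$R_T\le\frac{1+b}{1-b}\,\frac{D_\infty^2\sqrt T}{2\alpha}\sum_i\hat v_{T,i}^{1/2}+\frac{\alpha\sqrt{1+\log T}}{2\sqrt{1-\beta_2}}\sum_i\|g_{1:T,i}\|_2. \tag{6}$$

The strongly convex case changes only the last step of the proof.

**Theorem 2.** Let each $f_t$ be $\lambda$-strongly convex on $\mathcal F$ in the Euclidean norm, and let $\|g_t\|_1\le G_1$. Run Algorithm 1 under (1) with $\alpha_t=\alpha/t$ and $\beta_{1t}=\beta_1/t^2$. If $t\hat v_{t,i}^{1/2}-(t-1)\hat v_{t-1,i}^{1/2}\le\alpha\lambda$ for all $t$ and $i$, then

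$$R_T\le\left(\frac{\alpha G_1}{2\sqrt{1-\beta_2}}+\frac{bD_\infty^2}{2\alpha(1-b)}\sum_i\hat v_{T,i}^{1/2}\right)(1+\log T). \tag{7}$$

This implies Theorem 2 of the NAMSG paper. That theorem imposes the stronger condition with $(1-b)\alpha\lambda$ in place of $\alpha\lambda$. Its second term is the same as ours, and its first term is at least as large by (A6) below.

## 5 CONCLUSIONS AND DISCUSSIONS

The regret bound of NAMSG follows from the usual proof for adaptive gradient descent, together with two uses of the convexity of a squared norm. The argument needs neither a monotone momentum schedule nor any relation among $\beta_1$, $\beta_2$, and $\mu$. The relations in the original theorem serve only to put the bound in the form (5). Like that theorem, our bound is sublinear only when the momentum weights $b_t$ decay. For AMSGRAD with constant momentum, the bound of Alacaoglu et al. (2020) has the better growth in $T$.

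## REFERENCES

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. In *International Conference on Machine Learning*, PMLR 119, pp. 202–210, 2020.

Anonymous. NAMSG: An efficient method for training neural networks. Manuscript under double-blind review, n.d.

Y. Chen, H. Jing, W. Zhao, Z. Liu, O. Li, L. Qiao, W. Xue, and G. Yang. An adaptive remote stochastic gradient method for training neural networks. arXiv:1905.01422, 2019.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. In *International Conference on Learning Representations*, 2015.

J. Ma and D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. arXiv:1810.06801, 2018.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. arXiv:1002.4908, 2010.

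T. T. Phuong and L. T. Phong. On the convergence proof of AMSGrad and a new version. *IEEE Access*, 2019. arXiv:1904.03590.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *International Conference on Learning Representations*, 2018.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond (revised version). arXiv:1904.09237, 2019.

Y. Xu, Y. Xu, Y. Yan, C. Sutcher-Shepard, L. Grinberg, and J. Chen. Parallel and distributed asynchronous adaptive stochastic gradient methods. arXiv:2002.09095, 2020.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

Write $p_t=\|g_t\|_{t*}^2$ and $q_t=\|m_{t-1}\|_{t*}^2$.

Firstly, we bound one update. Projection does not increase the distance to $x^*$ (Lemma A1 below). Hence, by (3) and convexity of $\|\cdot\|_t^2$,

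$$\begin{aligned}\|e_{t+1}\|_t^2&\le(1-b_t)\left\|\frac{e_t}{1-b_t}-\frac{g_t}{h_t}\right\|_t^2+b_t\left\|\frac{m_{t-1}}{h_t}\right\|_t^2\\&=\frac{\|e_t\|_t^2}{1-b_t}-2\langle g_t,e_t\rangle+(1-b_t)p_t+b_tq_t.\end{aligned} \tag{A1}$$

Then, we bound the momentum. For $t<T$, the inequality $h_{t+1}\ge h_t$ and convexity of $\|\cdot\|_{t*}^2$ give

$$q_{t+1}\le\|m_t\|_{t*}^2\le\beta_{1t}q_t+(1-\beta_{1t})p_t. \tag{A2}$$

Since $q_1=0$, summing yields $\sum_tq_t\le\beta_1\sum_tq_t+\sum_tp_t$. Therefore

$$\sum_t\big((1-b_t)p_t+b_tq_t\big)\le\sum_tp_t+b\sum_tq_t\le\kappa\sum_tp_t. \tag{A3}$$

Moreover, $\hat v_{t,i}\ge(1-\beta_2)g_{t,i}^2$, so

$$p_t=\alpha_t\sum_i\frac{g_{t,i}^2}{\hat v_{t,i}^{1/2}}\le\frac{\alpha_t\|g_t\|_1}{\sqrt{1-\beta_2}}. \tag{A4}$$

Finally, we sum (A1) over $t$. Using $\frac1{1-b_t}=1+\frac{b_t}{1-b_t}$, (A3), and (A4), and dropping $-\|e_{T+1}\|_T^2$, we obtain

$$2\sum_t\langle g_t,e_t\rangle\le\sum_{t,i}\left(h_{t,i}-h_{t-1,i}+\frac{b_th_{t,i}}{1-b_t}\right)e_{t,i}^2+\frac{\kappa}{\sqrt{1-\beta_2}}\sum_t\alpha_t\|g_t\|_1. \tag{A5}$$

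The left side is at least $2R_T$, because the losses are convex. The coefficient of each $e_{t,i}^2$ is nonnegative, so we may replace $e_{t,i}^2$ by $D_\infty^2$. With $\alpha_t=\alpha/\sqrt t$, the differences $h_{t,i}-h_{t-1,i}$ add up to $h_{T,i}=\sqrt T\,\hat v_{T,i}^{1/2}/\alpha$. The Cauchy–Schwarz inequality and $\sum_t1/t\le1+\log T$ give $\sum_t\alpha_t|g_{t,i}|\le\alpha\sqrt{1+\log T}\,\|g_{1:T,i}\|_2$. This proves (4).

To deduce (5), note that $\mu+\beta_1\ge1$ implies $b\le\beta_1^2$ and $\mu^2+\beta_1^2\ge\frac12$. Thus

$$\frac12\le\frac\kappa2\le\mu^2+\beta_1^2+\frac{\beta_1^2}{2(1-\beta_1)}\le\mu^2+\frac{3\beta_1^2}{2(1-\beta_1)(1-\gamma)}. \tag{A6}$$

Since also $1\le\frac1{1-b_t}\le\frac1{1-\beta_1(1-\mu)}$, each term of (4) is at most the corresponding term of (5). ∎

The proof used one standard fact about projections.

**Lemma A1.** If $z$ is the point of $\mathcal F$ nearest to $y$ in $\|\cdot\|_t$, then $\|z-x^*\|_t\le\|y-x^*\|_t$.

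*Proof.* Since $\mathcal F$ is convex, the function $s\mapsto\|(z-y)+s(x^*-z)\|_t^2$ on $[0,1]$ is minimized at $s=0$. The constant and linear coefficients of this quadratic are therefore nonnegative. Its value $\|x^*-y\|_t^2$ at $s=1$ is thus at least the coefficient of $s^2$, which is $\|x^*-z\|_t^2$. ∎

### A.2 PROOF OF PROPOSITION 1

Set $q_{T+1}=0$. By (A2), and trivially for $t=T$, we have $(1-\beta_{1t})(q_t-p_t)\le q_t-q_{t+1}$. Multiply by $c_t=b_t/(1-\beta_{1t})$, which is nonnegative and nonincreasing, and sum. Since $q_1=0$,

$$\sum_tb_t(q_t-p_t)\le\sum_tc_t(q_t-q_{t+1})=\sum_{t=2}^T(c_t-c_{t-1})q_t\le0.$$

The left side of (A3) is therefore at most $\sum_tp_t$. Hence (A5) holds with $\kappa$ replaced by $1$ for all step sizes satisfying (1), and (4) follows as before. ∎

### A.3 PROOF OF THEOREM 2

The schedule is nonincreasing, so (A5) holds with $\kappa$ replaced by $1$. Strong convexity gives

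$$2R_T\le2\sum_t\langle g_t,e_t\rangle-\lambda\sum_{t,i}e_{t,i}^2.$$

The assumption on $\alpha$ says that $h_{t,i}-h_{t-1,i}\le\lambda$, so the last sum absorbs these differences in (A5). Consequently,

$$2R_T\le\frac{D_\infty^2}{1-b}\sum_{t,i}b_th_{t,i}+\frac{\alpha G_1}{\sqrt{1-\beta_2}}\sum_t\frac1t.$$

Now $b_th_{t,i}\le b\,\hat v_{T,i}^{1/2}/(\alpha t)$ and $\sum_t1/t\le1+\log T$ give (7). ∎
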